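# Deciding Polynomial Assertions for a Class of Deadlock-Free Message-Passing Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a decision procedure for polynomial equality assertions in a class of message-passing programs with unbounded FIFO queues and unbounded integer data. The programs have a fixed set of channels and receiving threads, and may spawn unboundedly many senders in a restricted way. They branch on nondeterministic choices, increasing loop counters and finite message labels, but not on integer data. We impose three requirements: the program is deadlock-free, its labelled channels form a forest, and no cycle of data dependencies passes through a channel or a product of variables. The communication topology may be cyclic. The proof starts from the prophecy-based Horn clause encoding of Nagatomi et al. We show that its timestamps are unnecessary for our deadlock-free programs. We then decide the timestamp-free clauses, using a polynomial identity and Shirshov's height theorem. Dropping any one of the three requirements makes safety undecidable.

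## 1 Introduction

We present a decision procedure for the functional correctness of a class of message-passing programs that compute with the integers they exchange. Such programs are infinite-state in two ways: their values are unbounded, and so are their queues. Each difficulty has a classical theory. For sequential programs whose control does not depend on data, affine and polynomial assertions are decidable [12, 18, 19]. For finite-state threads exchanging finitely many kinds of messages, reachability is undecidable in general [5] but decidable on forest topologies [14]. The first theory needs a fixed number of variables, and the second needs finite data. Neither covers a program that queues $n$ arbitrary integers and computes with them later.

Nagatomi, Katsura, Kobayashi, Matsushita and Sakayori [20] recently reduced the safety of such programs to the satisfiability of constrained Horn clauses (CHCs). They represent a channel by a *prophecy*, the list of messages that will pass through it. For completeness they attach a timestamp to each message. Their reduction does not guarantee that a solver will find an answer, and their tool times out on a small client-server program, both with and without timestamps. This raises the question of which programs the prophecy approach can always verify.

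```rust
fn square(n: usize) {
    let (s1, r1) = channel();
    let (s2, r2) = channel();
    spawn(move || {                      // server
        let mut t = 0;
        loop {
            let v = r1.recv().unwrap();
            s2.send(v * (2 * t + v)).unwrap();
            t += v;
        }
    });
    let (mut sum, mut total) = (0, 0);   // client
    for _ in 0..n { let x = any(); sum += x; s1.send(x).unwrap(); }
    for _ in 0..n { total += r2.recv().unwrap(); }
    assert!(total == sum * sum);
}
```
**Figure 1.** A program in the decidable class. Integers are mathematical integers.

Figure 1 shows the kind of program we handle. Its topology is cyclic and its assertion is nonlinear. Under every schedule, $n$ requests are outstanding when the first loop ends. The feature we exploit is that no value returns to a channel from which it came, and that every variable depends only linearly on its own earlier values. We call such programs *graded*.

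Our argument has two parts. First, timestamps serve to exclude causal cycles, and in our language a causal cycle yields a real deadlock. For a deadlock-free program we may therefore omit them. We can then rearrange the path of one thread without asking whether the other threads can still be scheduled around it.

Second, we use this freedom algebraically. The output of a sequential affine program is an entry of a product of matrices. Its alternating sum over all permutations of sufficiently many blocks of the path is therefore zero. With queues there is no bound on the dimension of the state. In a graded program, however, each term of the output uses channels in only boundedly many places. Among sufficiently many segments of a path, each term thus leaves one segment silent, and alternating within every segment cancels every term. By Shirshov's height theorem, this identity forces a least counterexample to consist of boundedly many simple loops. Such counterexamples can be found or excluded with rational generating functions.

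We obtain the following results for the language of Section 2.

- **Completeness without timestamps.** The timestamp-free encoding is sound and complete for deadlock-free programs (Theorem 3).
- **Decidability.** The timestamp-free clauses are decidable for graded programs whose labelled channels form a forest (Theorem 4). If such a program is deadlock-free, its safety is decidable and its polynomial invariants of any given degree are computable. For graded programs without labelled channels, "safe and deadlock-free" is decidable with no promise (Theorem 5).
- **Limits.** Safety becomes undecidable if we allow feedback through channels, feedback through a product, two parallel labelled channels, or deadlocks (Theorem 6).

Section 2 defines the language, and Section 3 translates it to CHCs. Section 4 states the decidability results, and Section 5 discusses their assumptions. Section 6 reviews related work, and Section 7 concludes. Full proofs are in the appendices.

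## 2 Target Language

### 2.1 Syntax and Ranks

**Syntax.** A program has finitely many *threads*, *channels* and *parameters*. Parameters $n$ are global constants ranging over $\mathbb N$. Each channel has a source thread, a target thread (possibly the same) and a finite nonempty set of *labels*. A channel is *labelled* if it has at least two labels. The *topology* is the directed multigraph of threads and channels.

Each thread has its own integer *variables* $x,y$ and its own *counters* $i$, all initially zero. A thread is a finite directed graph with an initial node, whose edges carry instructions:

$$
\begin{aligned}
I &::= x:=a \mid i{+}{+} \mid \mathtt{assume}\ g \mid \mathtt{send}(c,\ell,x)\mid \mathtt{recv}(c,\ell,x)\mid \mathtt{spawn}(c,W)\\
g &::= i<n \mid i\ge n \mid \varphi
\end{aligned}
$$

Here $a$ is a polynomial with integer coefficients in the thread's variables, $\ell$ is a label of $c$, and $\varphi$ is a Presburger formula over the parameters. Only the source of $c$ may send or spawn on $c$, and only its target may receive on it. A node may carry *assertions* $a=0$. If a node has an outgoing receive on $c$, all its outgoing edges must be receives on $c$. We call it a *receive node* of $c$. It models a blocking receive followed by a match on the label.

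The instruction $\mathtt{spawn}(c,W)$ clones the sender of $c$ and passes it to a new *worker*. The worker's code $W$ is a finite graph with an initial node, whose edges are assignments and sends on $c$. The worker starts with a private copy of the spawning thread's variables.

A channel is either *direct*, meaning that nothing is spawned on it, or *pooled*, meaning that only workers send on it. A pooled channel $c$ must be unlabelled and satisfy one of the following:

- **(P1)** $c$ lies on no directed cycle of the topology;
- **(P2)** $c$ leads from a thread to itself, and in that thread's graph no spawn on $c$ is reachable from a receive on $c$.

**Ranks.** The restriction on data flow is a simple typing condition.

**Definition 1.** A program is *graded* if its variables and channels can be given positive integer *ranks* $\rho$ such that, in all threads and workers:

- for $x:=a$, every monomial $y_1\cdots y_k$ of $a$ satisfies $\rho(y_1)+\dots+\rho(y_k)\le\rho(x)$;
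- for $\mathtt{send}(c,\ell,x)$, we have $\rho(x)\le\rho(c)$;
- for $\mathtt{recv}(c,\ell,x)$, we have $\rho(c)<\rho(x)$.

To check this condition, draw an edge $y\to x$ whenever $y$ occurs in an expression assigned to $x$. Draw $x\to c$ for each send and $c\to x$ for each receive. Call an edge *strict* if it comes from a receive or from a monomial of degree at least two. The program is graded exactly when no cycle contains a strict edge. Indeed, ranks never decrease along edges and increase along strict ones. Conversely, one can give the strongly connected components sufficiently fast-growing ranks in topological order.

**Example 2.** An input `any()` is expressed by $x:=0$ followed by a loop that adds or subtracts one. A `for` loop that is entered once uses a counter and a parameter. Such a loop can also copy a parameter into a variable.

The program in Figure 1 is graded. Give rank 1 to `x`, `sum` and the first channel, and rank 2 to `v` and `t`. Give rank 4 to the reply and the second channel, and rank 5 to the received reply and `total`.

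The programs `msg_count`, `multi-sends` and `client-server` of [20] are also graded and have no labelled channel. The first uses a pooled channel satisfying (P2). The last is the one on which the tool of [20] times out.

### 2.2 Operational Semantics

An execution fixes the parameters, starts with empty queues, and interleaves steps of threads and workers. The step $\mathtt{assume}\ g$ is enabled when $g$ holds. The step $\mathtt{send}(c,\ell,x)$ appends the message $(\ell,x)$ to the queue of $c$. The step $\mathtt{recv}(c,\ell,x)$ is enabled when the first message of that queue has label $\ell$. It removes the message and stores its integer in $x$. Queues are reliable and unbounded.

A program is *safe* if no execution, for any parameter values, brings a thread to a node with a false assertion.

A *deadlock* is a circular wait. That is, there are threads $p_0,\dots,p_{k-1}$ with $k\ge1$ such that each $p_j$ is at a receive node of an empty direct channel whose source is $p_{j+1\bmod k}$. A program is *deadlock-free* if no execution reaches a deadlock. Waiting for a thread that has terminated does not count as a deadlock. Every program with an acyclic topology is deadlock-free, and so are the programs of Example 2.

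## 3 Reduction to CHCs without Timestamps

### 3.1 Translation

We specialize the timestamp-free translation of [20] to our language. Each node $u$ of a thread has a predicate $F_u$. Its arguments are a failure flag $b$, the parameters, the thread's variables and counters, a list $s_c$ for each outgoing channel, and a list $r_c$ for each incoming channel. The predicates of a worker take the flag, the variables and one sender list.

An edge from $u$ to $u'$ yields the clause below. We omit arguments that are passed on unchanged.

| Instruction | Clause |
|---|---|
| $x:=a$ | $F_u(b,x)\Leftarrow F_{u'}(b,a)$ |
| $i{+}{+}$ | $F_u(b,i)\Leftarrow F_{u'}(b,i+1)$ |
| $\mathtt{assume}\ g$ | $F_u(b)\Leftarrow g\wedge F_{u'}(b)$ |
| $\mathtt{send}(c,\ell,x)$ | $F_u(b,x,(\ell,x)::s_c)\Leftarrow F_{u'}(b,x,s_c)$ |
| $\mathtt{recv}(c,\ell,x)$ | $F_u(b,x,(\ell,y)::r_c)\Leftarrow F_{u'}(b,y,r_c)$ |
| $\mathtt{spawn}(c,W)$ | $F_u(b,s_c)\Leftarrow \mathit{Merge}(s',s'',s_c)\wedge F_{\mathrm{init}(W)}(\mathit{false},s')\wedge F_{u'}(b,s'')$ |

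Here $\mathit{Merge}(s',s'',s)$ says that $s$ is an interleaving of $s'$ and $s''$. For every node we add a clause deriving $F_u(\mathit{false})$ when all sender lists are empty. For an assertion $a=0$ at $u$, we add a clause deriving $F_u(\mathit{true})$ when, in addition, $a\ne0$. The goal clause is

$$\bot\Leftarrow\bigwedge_p F_{\mathrm{init}(p)}(b_p)\ \wedge\ \bigvee_p b_p\ \wedge\ \bigwedge_c s_c=r_c,$$

with nonnegative parameters and all variables and counters zero. We write $\mathcal C(P)$ for the resulting system.

Unfolding the clauses gives a direct description of their derivations. A *prophetic run* consists of:

- values of the parameters;
- a finite path from the initial node for each thread, and for the worker of each occurrence of a spawn;
- a list $l_c$ for each channel $c$.

Each thread executes its path in isolation. Its $k$-th receive on $c$ returns the $k$-th entry of $l_c$, which must exist and carry the right label. Every `assume` must hold. For a direct channel, $l_c$ must be the sequence sent by its source. For a pooled channel, it must be an interleaving of the sequences sent by its workers, and we regard the interleaving as part of the run.

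A prophetic run *fails* if some thread ends at a false assertion. Thus $\mathcal C(P)$ is unsatisfiable exactly when $P$ has a failing prophetic run.

### 3.2 Properties of the Translation

Every execution gives a prophetic run. The converse can fail, because a prophetic run may use a message to justify its own sending. The timestamps of [20] exclude this. Deadlock freedom excludes it too.

**Theorem 3 (Soundness and completeness).** Let $P$ be a program of Section 2. If $\mathcal C(P)$ is satisfiable, then $P$ is safe. If $P$ is safe and deadlock-free, then $\mathcal C(P)$ is satisfiable.

Appendix A contains the proof. It executes a prophetic run as far as causality permits, and shows that any remainder begins with a circular wait.

## 4 Decidability

We say that the labelled channels *form a forest* if, viewed as undirected edges between threads, they contain no cycle. Self-loops and parallel edges count as cycles. The condition does not constrain unlabelled channels.

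**Theorem 4 (Timestamp-free clauses).** Satisfiability of $\mathcal C(P)$ is decidable for graded programs $P$ whose labelled channels form a forest.

**Theorem 5 (Main theorem).**

1. Safety is decidable for deadlock-free graded programs whose labelled channels form a forest. Deadlock freedom is a promise here. It holds automatically when the topology is acyclic.
2. Given such a program, a node $u$ of a thread and a number $\delta$, one can compute a basis of the polynomials of degree at most $\delta$ in that thread's variables that vanish whenever the thread is at $u$.
3. For graded programs without labelled channels, it is decidable whether the program is both safe and deadlock-free.

Both theorems are proved in Appendix B. The proof of Theorem 4 has four steps.

1. *Removing workers and labels.* If some interleaving of the workers' messages causes a failure, then one with boundedly many departures from spawn order does. Boundedly many direct channels can therefore replace a pooled channel. A labelled channel is removed by running its two ends in lockstep.
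2. *A polynomial identity.* The asserted value, as a function of one thread's path, vanishes under a product of alternating sums (Lemma 13). This is the central step.
3. *Flattening.* By the identity and Shirshov's theorem, each path in a lexicographically least failing run has the form $z_1^{k_1}\cdots z_h^{k_h}$, with computable bounds on $h$ and on the lengths $|z_j|$.
4. *Testing flat runs.* For fixed words $z_j$, the asserted value is a function of the exponents. Its generating function is rational and computable, so we can test whether it is zero.

Step 3 moves sends and receives over unbounded distances within a path, which need not preserve timestamp constraints. This is why we work with the timestamp-free encoding.

## 5 Discussion

### 5.1 Necessity of the Assumptions

None of the three hypotheses of Theorem 5(1) can be dropped. Gradedness can fail in two ways, and either is enough for undecidability.

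**Theorem 6.** Safety is undecidable for each of the following classes of programs without workers:

1. deadlock-free programs with one thread, affine assignments and no labelled channel;
2. programs with two threads and two unlabelled channels from the first to the second, which are graded except for assignments $x:=x\cdot a$ with $x$ not occurring in $a$;
3. graded programs with two threads and two labelled channels from the first to the second;
4. graded programs with two threads in which just one channel, from the first thread to the second, is labelled.

The proof is in Appendix C. The programs in classes 2 and 3 have acyclic topologies and hence are deadlock-free. For class 4, Theorem 4 still decides the timestamp-free clauses, whereas no computable sound and complete encoding can have decidable satisfiability.

### 5.2 Two-Way Protocols

A server may receive labelled commands and return labelled replies, which violates the forest condition. Call two opposite channels between distinct threads a *half-duplex pair* [6] if no execution makes both nonempty at once.

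**Proposition 7.** Theorem 5(1) remains true if an edge of the forest may also be a pair of labelled channels that is promised to be half-duplex.

This is also proved in Appendix C.

### 5.3 Limitations

We have not implemented the procedure, and the bounds in its proof are far too large for direct use. Our language is narrower than that of [20]. In particular, it has no branching on integer data, no dynamic creation of channels and no resetting of counters.

For a program that may deadlock, the answer "satisfiable" still proves safety, but a counterexample may be spurious. We do not know whether safety alone is decidable for graded programs that have no labelled channels and may deadlock.

## 6 Related Work

The representation of channels by prophecy lists is due to Nagatomi et al. [20], who build on RustHorn [15]. They use the timestamp-free clauses as an incomplete fallback and pass them to general solvers such as Catalia [13]. Ueno and Das [23] infer refinement session types using templates. These methods accept programs that ours does not, but they are not decision procedures for safety. The link between deadlock and self-justifying streams behind Theorem 3 goes back to Wadge's work on deterministic dataflow [24].

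Exact algebraic analysis of sequential programs began with Karr [12]. Müller-Olm and Seidl treated polynomial invariants of bounded degree and polynomial assignments [18, 19]. Hrushovski et al. [10] compute all polynomial invariants of affine programs, and Ait El Manssour et al. [2] extend this to one-counter control. These works have a fixed number of numerical variables. Polynomial feedback is decidable in the sequential setting [19], but Theorem 6(2) shows that two queues change this.

The closest exact analysis of message passing that we know is by Athaiya, Komondoor and Narayan Kumar [3]. They compute affine relations precisely under an abstraction in which channels are unordered and messages come from a finite alphabet. They do not need deadlock freedom, but integers in their model do not travel through queues.

Decidability results for communicating automata also assume finite message alphabets. Examples concern forest topologies [14], half-duplex systems [6] and lossy channels [1]. Our treatment of labels is the usual lockstep construction for forests, and parts 3 and 4 of Theorem 6 are standard arguments in that setting. We know of no earlier decision procedure for polynomial assertions about integers sent through unbounded reliable FIFO queues.

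Reducing words by a polynomial identity to products of few powers is Shirshov's method [22]. Restivo and Reutenauer applied his theorem to formal languages [21]. Our contribution to this step is the identity for programs with queues. The rounds by which we replace workers resemble delay-bounded scheduling [8]. That technique is an under-approximation in general, whereas Lemma 10 gives a number of rounds that loses no failure.

## 7 Conclusion

We proved that polynomial equality assertions are decidable for deadlock-free graded programs whose labelled channels form a forest, with no bound on queues, integers or spawned senders. For these programs the prophecy encoding needs no timestamps. Omitting them allows the rearrangements of paths that make the problem accessible to algebra.

## A Proof of Soundness and Completeness

An execution gives a prophetic run by taking $l_c$ to be all the messages sent on $c$, in order. This proves soundness. Completeness follows from the next lemma.

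**Lemma 8.** In a deadlock-free program, every prophetic run is realized by an execution with the same paths and values.

*Proof.* The *events* of the run are the occurrences of edges in its paths. Draw an arc:

- between consecutive events of a path;
- from a spawn to the first event of its worker;
- between the sends of consecutive entries of $l_c$;
- from the $k$-th send on $c$ to the $k$-th receive on $c$.

Let $A$ be the set of events that neither lie on a cycle nor are reachable from one. It is acyclic and closed under predecessors. Perform its events in a topological order. Messages enter each queue in the order of $l_c$, and the $k$-th receive finds the $k$-th entry at the head. By induction, this is an execution with the values of the prophetic run. It remains to show that $A$ contains every event.

First observe the following.

(∗) *If all spawns on a pooled channel $c$ are in $A$, then so are all events of its workers.*

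These events have predecessors only among themselves and those spawns. They contain no cycle, because $l_c$ respects the order of each worker. This proves (∗).

Suppose some event is outside $A$. By (∗), some thread has an event outside $A$. Call such a thread *unfinished*. The first such event of an unfinished thread $p$ has a predecessor outside $A$. It must therefore be a receive, say the $k$-th on a channel $c_p$, whose matching send is outside $A$.

If $c_p$ is direct, its source is unfinished. Moreover, $A$ contains exactly $k-1$ sends and $k-1$ receives on $c_p$, so $c_p$ is empty after $A$ has been performed.

If $c_p$ is pooled, (∗) gives a spawn on $c_p$ outside $A$, so its source is again unfinished. In this case $c_p$ cannot satisfy (P2), since all its spawns would then precede the receive in $p$ and belong to $A$.

Repeatedly passing from $p$ to the source of $c_p$ thus leads to a cycle of unfinished threads. By (P1), all channels on this cycle are direct. The execution of $A$ therefore ends in a deadlock, a contradiction. ∎

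## B Proof of Decidability

Sections B.1–B.5 concern only prophetic runs. There we drop the convention on receive nodes, which served to define deadlock.

We may assume that every assertion has the form $x=0$. To arrange this, replace an assertion $a=0$ at $u$ by an edge $x:=a$ from $u$ to a fresh node asserting $x=0$, where $x$ is a fresh variable of sufficiently large rank. We write $R$ for the largest rank in the program under consideration.

### B.1 Evaluation

**Lemma 9.** In a graded program, fix a word of edges for each thread and each spawned worker, and an interleaving for each pooled channel. The words need not be paths. Suppose that no channel has more receives than sends. Ignoring nodes, labels and guards, exactly one choice of values for the messages and for the variables at all positions agrees with the instructions.

*Proof.* For $r=1,\dots,R$, determine the variables of rank $r$ position by position, first in the threads and then in the workers. Then determine the messages on channels of rank $r$.

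A variable of rank $r$ depends only on variables of rank at most $r$ at the preceding position, or on a message of smaller rank. A worker's initial values are those at its spawn. A message of rank $r$ depends only on a variable of rank at most $r$. So each value is determined by earlier ones. ∎

We call this order the *evaluation order*. Guards and labels do not depend on values. Hence any choice of parameters, paths and interleavings that respects guards, labels and message counts extends to a unique prophetic run.

### B.2 Removing Workers and Labels

Order the messages of a pooled channel *canonically*: first by the order in which their workers were spawned, and then by their order within a worker. A *descent* of $l_c$ is a pair of adjacent entries that violates this order.

**Lemma 10.** If a graded program has a failing prophetic run, it has one with at most $2R$ descents on each pooled channel.

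*Proof.* Fix the parameters, the paths and the violated assertion $x=0$. Among the interleavings for which the final value of $x$ is nonzero, choose those with the fewest inversions of the canonical orders in total.

Suppose that some $l_c$ has $2R+1$ descents. Taking every other one gives $R+1$ disjoint descents. The two entries of a descent come from different workers. Swapping any subset of these descents therefore gives another interleaving, and hence a prophetic run, since $c$ is unlabelled.

Introduce indeterminates $\varepsilon_1,\dots,\varepsilon_{R+1}$. If the two values sent at the $j$-th chosen descent are $m$ and $m'$, let the channel deliver

$$m+\varepsilon_j(m'-m)\quad\text{and}\quad m'+\varepsilon_j(m-m')$$

instead. Setting $\varepsilon_j=1$ performs the swap.

Along the evaluation order, a variable of rank $r$ has total degree at most $r$ in $\varepsilon$, and a delivered message of rank $r$ has degree at most $r+1$. Assignments preserve these bounds because the ranks in a monomial add up to at most the rank of the assigned variable. Receives preserve them because they strictly increase the rank.

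The final value $f(\varepsilon)$ of $x$ thus has degree at most $R$. Each of its monomials omits some $\varepsilon_j$, so

$$\sum_{\varepsilon\in\{0,1\}^{R+1}}(-1)^{\varepsilon_1+\dots+\varepsilon_{R+1}}f(\varepsilon)=0.$$

Since $f(0)\neq0$, some nonempty set of swaps also gives a nonzero value. The resulting run has fewer inversions, a contradiction. ∎

**Lemma 11.** From a graded program one can compute a graded program with the same labelled channels and no workers that has a failing prophetic run if and only if the original does.

*Proof.* Replace each pooled channel $c$ by direct unlabelled channels $c_1,\dots,c_L$ with the same ends and rank, where $L=2R+1$. Add fresh parameters $n_1,\dots,n_L$.

At a spawn, the source copies its variables to fresh variables of the same ranks and runs the worker's code on the copies. It may return to its own code at any point. Meanwhile it keeps an index $j$ in its finite control. The index starts at 1 for each worker and may increase at any time. Sends go to $c_j$. A fresh counter and a guard allow at most $n_j$ sends on $c_j$ in the entire run.

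The target also keeps an index $j$, initially 1, and receives from $c_j$. Using another fresh counter, it may advance from $j$ only after $n_j$ receives on $c_j$. At that point it has received every message of $c_j$. Copies of original nodes keep their assertions, and auxiliary nodes have none.

In a prophetic run of the new program, the target reads a prefix of the concatenation $l_{c_1}\cdots l_{c_L}$. This concatenation is an interleaving of the workers' sequences, because a worker's index never decreases. So a failing run of the new program gives one of the original.

Conversely, take a failing run as in Lemma 10. Cut $l_c$ at its descents into $L$ segments, some possibly empty. Each segment is in canonical order. Route the messages of the $j$-th segment through $c_j$, and let $n_j$ be its length. This gives a failing run of the new program. ∎

Call a graded program *plain* if it has no workers and no labelled channels.

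**Lemma 12.** From a graded program without workers whose labelled channels form a forest, one can compute a plain program that has a failing prophetic run if and only if the original does.

*Proof.* Let $c$ be a labelled channel from $p$ to $q$, so $p\ne q$. Replace $p$ and $q$ by one thread. Its nodes are pairs of nodes of $p$ and $q$, together with a flag, and they carry the assertions of both components.

Edges that do not operate on $c$ move one component. An edge $\mathtt{send}(c,\ell,x)$ and an edge $\mathtt{recv}(c,\ell,y)$ move together, with instruction $y:=x$. This instruction respects ranks. The flag may be set at any time. After that, $q$ no longer moves, and sends on $c$ act as $\mathtt{assume}\ \mathit{true}$.

Suppose that the labels received on $c$ along a path of $q$ form a prefix of those sent along a path of $p$. Interleave the paths by aligning the $k$-th receive with the $k$-th send. Then finish the path of $q$, set the flag, and finish the path of $p$. This gives a path of the product. Conversely, every path of the product projects to such a pair of paths.

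The sends on any other channel come from a single original thread, and so do its receives. The correspondence therefore preserves the other lists and the final values.

We have removed $c$ and contracted an edge of the forest, which leaves a forest. Repeat until no labelled channel remains. ∎

### B.3 The Identity

Fix a plain program and one assertion $x_0=0$, at a node $u_0$ of a thread $p_0$. Consider tuples $w=(w_p)_p$ of words of edges in which no channel has more receives than sends.

Let $\mathrm{out}(w)$ be the final value of $x_0$ given by Lemma 9. Let $\chi(w)=1$ if every $w_p$ is a path from its initial node and $w_{p_0}$ ends at $u_0$. Otherwise let $\chi(w)=0$.

Fix a thread $p$ with node set $U$. Let $\Theta$ be the rational vector space of simultaneous polynomial assignments to the variables of $p$ that satisfy the rank condition of Definition 1. It is closed under composition. It has finite dimension because ranks are positive. Put

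$$M=2R+1,\qquad N=|U|^2\binom{\dim\Theta+2R}{2R}+1.$$

**Lemma 13.** Suppose that $w_p=w'\,V_1\cdots V_M\,w''$, where $V_j=v_{j,1}\cdots v_{j,N}$. For $\sigma=(\sigma_1,\dots,\sigma_M)\in(S_N)^M$, let $w^\sigma$ be obtained from $w$ by replacing each $V_j$ with $v_{j,\sigma_j(1)}\cdots v_{j,\sigma_j(N)}$. Then

$$\sum_\sigma \mathrm{sgn}(\sigma_1)\cdots\mathrm{sgn}(\sigma_M)\ \chi(w^\sigma)\ \mathrm{out}(w^\sigma)=0.$$

*Proof.* Call the positions occupied by $V_j$ the $j$-th *slot*. Modify the evaluation so that every value sent in slot $j$, and every value received in slot $j$, is multiplied by an indeterminate $\varepsilon_j$. Let $G(\varepsilon)$ be the resulting alternating sum. We must show that $G(1,\dots,1)=0$.

*Step 1: $G$ has total degree at most $2R$.* Along the evaluation order, a variable of rank $r$ has degree at most $2r$, and a message of rank $r$ has degree at most $2r+1$. Assignments preserve the bound by the rank condition, and a send adds at most one. A receive from $c$ into $x$ gives degree at most $2\rho(c)+2\le2\rho(x)$.

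It now suffices to show that $G$ vanishes whenever some $\varepsilon_j$ is zero. For then $\varepsilon_1\cdots\varepsilon_M$ divides $G$, and $M>2R$ forces $G=0$.

So set $\varepsilon_j=0$. Fix rational values for the other indeterminates, and fix all the permutations except $\sigma_j$. We show that the sum over $\sigma_j$ is zero.

*Step 2: slot $j$ acts only through $\Theta$.* The slot now sends only zeros, and all its receives return zero. Its numbers of sends and receives on each channel do not depend on $\sigma_j$. Hence neither do the list indices of any operation outside the slot.

For a block $v$, let $\theta(v)\in\Theta$ be its effect on the variables of $p$ when all its receives return zero. For arbitrary $\theta_1,\dots,\theta_N\in\Theta$, consider the system in which the slot sends the same numbers of zeros, discards the same numbers of messages, and applies $\theta_1,\dots,\theta_N$ in turn. The evaluation order still determines the final value of $x_0$. That value is a polynomial $\Phi(\theta_1,\dots,\theta_N)$ in the coefficients of the $\theta_t$. The value corresponding to $\sigma_j$ is

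$$\Phi\big(\theta(v_{j,\sigma_j(1)}),\dots,\theta(v_{j,\sigma_j(N)})\big).$$

*Step 3: $\Phi$ has degree at most $2R$ in each $\theta_t$.* Fix $t$ and measure degrees in the coefficients of $\theta_t$. Call a value *early* if it is a variable of $p$ at a position before $\theta_t$ is applied. We claim that early values of rank $r$ have degree at most $2r-2$, and that all other values of rank $r$, including messages, have degree at most $2r-1$. We check this along the evaluation order.

- Constants have degree $0\le 2r-2$.
- A send copies a variable whose rank is at most that of the channel.
- A receive from $c$ into $x$ gives degree at most $2\rho(c)-1\le2\rho(x)-2$, whether or not the result is early.
- A monomial with $k\ge1$ factors and total rank at most $r$ has degree at most $2r-k$. If its factors are early, it has degree at most $2r-2k$.
- Applying $\theta_t$ multiplies monomials in early values by one coefficient of $\theta_t$. For a variable of rank $r$ this gives degree at most $2r-1$.

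*Step 4: alternation.* Let $\mu(\theta)$ be the vector of all monomials of degree at most $2R$ in the coefficients of $\theta$. By Step 3, $\Phi$ is a multilinear form in $\mu(\theta_1),\dots,\mu(\theta_N)$.

For an edge $e$ from $u$ to $u'$, let $A(e)$ be the $U\times U$ matrix whose only nonzero entry is a 1 at $(u,u')$. Extend $A$ multiplicatively to words. With the other threads' words fixed, $\chi$ is a linear function of $A(w_p)$. It is therefore multilinear in the matrices of the $N$ blocks of slot $j$.

Put $\eta(v)=A(v)\otimes\mu(\theta(v))$. The product of $\chi$ and the final value of $x_0$ equals

$$\Psi\big(\eta(v_{j,\sigma_j(1)}),\dots,\eta(v_{j,\sigma_j(N)})\big)$$

for a multilinear form $\Psi$ that does not depend on $\sigma_j$. The signed sum over $\sigma_j$ is a value of an alternating $N$-linear form on a space of dimension $N-1$. It is therefore zero. ∎

### B.4 Flattening

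A word over a totally ordered alphabet is *$K$-divisible* if it has a factor $v_1\cdots v_K$ such that every non-identity permutation of the $v_t$ makes the word lexicographically smaller.

**Theorem 14 (Shirshov [22]; see [4, Theorem 1.12] for an explicit bound).** From $K\ge2$ and the size of a finite alphabet one can compute a number $H$ with the following property. Every word that is not $K$-divisible has the form $z_1^{k_1}\cdots z_h^{k_h}$ with $h\le H$ and all $|z_j|<K$.

**Lemma 15.** From a plain program one can compute numbers $h$ and $K$ such that, if some prophetic run violates the assertion, then one does in which every path is a product of at most $h$ powers of words shorter than $K$.

*Proof.* Order the edges of each thread arbitrarily. Fix the parameters and the number of occurrences of each edge in some violating run. Among the finitely many violating runs with these data, choose the lexicographically least tuple $w$.

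Consider a thread $p$, and let $\gamma$ be its number of counters times the number of parameters. Counters only increase, so each comparison $i<n$ changes its truth value at most once. Cut $w_p$ at the increments where such a change occurs. This leaves at most $\gamma$ single edges and at most $\gamma+1$ factors between them, which we call *phases*.

Suppose that a phase is $MN$-divisible, with $M$ and $N$ as in Section B.3. Group its $MN$ blocks into $M$ consecutive slots of $N$ blocks each.

Every $w^\sigma$ has the same edge counts as $w$. It also has the same counter values at both ends of the phase. By monotonicity, every comparison keeps its truth value throughout the permuted phase. All guards in $w^\sigma$ therefore hold.

In the identity of Lemma 13, the term for the identity permutation is nonzero. Hence $\chi(w^\sigma)\,\mathrm{out}(w^\sigma)\neq0$ for some other $\sigma$. This $w^\sigma$ is a violating prophetic run smaller than $w$, a contradiction.

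Theorem 14 thus applies to every phase, and $w_p$ is a product of at most $(\gamma+1)H+\gamma$ powers of words shorter than $MN$. Take the largest bounds over all threads. ∎

### B.5 Testing Flat Runs

Call a function $f:\mathbb N^d\to\mathbb Q$ *summable* if it is a finite sum of functions

$$k\ \mapsto\sum_{t\,:\,(k,t)\in S} f_1(t_1)\cdots f_m(t_m).$$

Here $S\subseteq\mathbb N^{d+m}$ is Presburger-definable and has finitely many $t$ for each $k$. Each $f_j$ has the form $f_j(t)=\alpha_j^{\top}B_j^{\,t}\beta_j$, for a rational matrix $B_j$ and rational vectors $\alpha_j,\beta_j$.

Constants and indicator functions of Presburger sets are summable. Summable functions are effectively closed under:

- sums;
- products, by taking the product of the two sets of $t$;
- substitution of Presburger-definable functions for arguments, by substituting in $S$;
- summation of one argument over the values below another, by moving it into $t$ with the constant factor 1.

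**Lemma 16.** It is decidable whether a summable function is identically zero.

*Proof.* We compute $\sum_k f(k)\,\xi^k$ as a rational function of $\xi=(\xi_1,\dots,\xi_d)$.

Every Presburger set is a finite disjoint union of linear sets $\mathbf b+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_s$ with linearly independent periods [7, 9, 11]. Such a decomposition can be found by enumeration, since Presburger arithmetic is decidable. It therefore suffices to treat one summand whose set $S$ is such a linear set.

For $(k,t)\in\mathbb N^{d+m}$, put

$$T(k,t)=\xi^k\,\big(B_1^{t_1}\otimes\dots\otimes B_m^{t_m}\big).$$

The map $T$ turns sums of vectors into products of matrices. Each period has a nonzero $k$-part, since otherwise some $k$ would have infinitely many $t$. So the geometric series in each $T(\mathbf p_i)$ converges formally. Every point of $S$ has a unique representation, so the generating function is

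$$\Big(\bigotimes_j\alpha_j\Big)^{\!\top}\,T(\mathbf b)\prod_{i=1}^{s}\big(I-T(\mathbf p_i)\big)^{-1}\,\Big(\bigotimes_j\beta_j\Big).$$

Add these rational functions and test whether the numerator is zero. ∎

A *scheme* fixes words $z_{p,1},\dots,z_{p,h}$ for each thread $p$. A vector $k$ of exponents then determines the words $w_p(k)=z_{p,1}^{k_{p,1}}\cdots z_{p,h}^{k_{p,h}}$.

The edge at position $\pi$ of $w_p(k)$ is Presburger-definable from $(k,\pi)$. So is the number of occurrences of each edge before $\pi$. Consequently, the counter values and the position of the send matching a given receive are Presburger-definable too.

**Lemma 17.** Fix a scheme for a plain program. Let $\mathrm{val}_x(k,\pi)$ be the value of $x$ after $\pi$ edges of its thread in $w(k)$. Let it be zero if $\pi$ is out of range or some channel has more receives than sends. Then $\mathrm{val}_x$ is effectively summable.

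*Proof.* The side conditions are Presburger-definable and can be imposed by an indicator function. We use induction on the rank $r$ of $x$.

Let $X(\pi)$ be the vector of the thread's variables of rank exactly $r$, and let $e_0e_1\cdots$ be the thread's word. In an assignment to such a variable, a monomial containing a variable of rank $r$ consists of that variable alone. Hence

$$X(0)=0,\qquad X(\pi+1)=B(e_\pi)X(\pi)+C(\pi),$$

where $B(e)$ is a constant matrix for each edge $e$.

Depending on $e_\pi$, each entry of $C(\pi)$ is either a polynomial in variables of smaller rank or a received value. A received value is the value of a variable of smaller rank at the matching send. By the induction hypothesis and the closure properties, the entries of $C$ are summable in $(k,\pi)$.

Solving the recurrence gives

$$X(\pi)=\sum_{\pi'<\pi}B(e_{\pi-1})\cdots B(e_{\pi'+1})\,C(\pi').$$

Distinguish cases according to the powers in which $\pi'$ and $\pi$ lie, their offsets within the repeated words, and whether they lie in the same repetition. There are finitely many cases, each Presburger-definable.

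In each case, the factor $e_{\pi'+1}\cdots e_{\pi-1}$ is a fixed product of constant words and powers $z_{p,j}^{t_j}$. The exponents $t_j$ are Presburger-definable functions of $(k,\pi',\pi)$. Every entry of the matrix product is thus a linear combination of products of entries of matrix powers with those exponents, and so is summable. The closure properties finish the proof. ∎

*Proof of Theorem 4.* By Lemmas 11 and 12, we may assume that the program is plain. Treat each assertion separately. By Lemma 15, it suffices to examine finitely many computable schemes.

For a scheme, let $D$ be the set of exponent vectors $k$ such that:

- no channel has more receives than sends in $w(k)$;
- $\chi(w(k))=1$;
- for some parameter values, every guard in $w(k)$ holds.

The set $D$ is Presburger-definable. By Lemma 17, the function

$$k\mapsto \mathbf 1_D(k)\cdot\mathrm{val}_{x_0}\big(k,|w_{p_0}(k)|\big)$$

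is summable. It is nonzero somewhere exactly when the scheme contains a violating prophetic run. Lemma 16 decides this. ∎

### B.6 Proof of Theorem 5

*Part 1* follows from Theorems 3 and 4.

*Part 2.* Maintain a finite set $Z$ of valuations reachable at $u$, initially empty. Compute a basis, with integer coefficients, of the polynomials of degree at most $\delta$ that vanish on $Z$. Use Part 1 to test each basis element as the program's only assertion.

If all tests succeed, this is the required basis. Otherwise, enumerate executions until a violating valuation appears, and add it to $Z$. The dimension of the space decreases each time, so the process terminates.

*Part 3.* By Part 1, it suffices to decide deadlock freedom for programs without labelled channels. Variables do not affect control, so we erase them and build a vector addition system with states. Its control records the threads' nodes. It has a place for the length of each queue and a place for the number of workers at each worker node. It also has a place $d_{i,n}$ for each counter $i$ and parameter $n$.

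An initial stage guesses the truth values of the finitely many guards $\varphi$. It then generates a parameter vector from the corresponding semilinear set [9], putting $n$ tokens in each $d_{i,n}$.

The control marks each pair $(i,n)$ as open or closed. A pair starts open and may be closed permanently at any time.

- While the pair is open, $i{+}{+}$ removes a token from $d_{i,n}$. The guard $i<n$ removes and restores a token, and $i\ge n$ is disabled.
- Once the pair is closed, $d_{i,n}$ is never changed. The guard $i\ge n$ is enabled, and $i<n$ is disabled.

Consider the runs that end with $d_{i,n}=0$ for every closed pair. In such a run, each closed pair was closed when $i=n$, so every guard was evaluated correctly. Conversely, every execution is simulated by closing each pair as soon as $i=n$.

A deadlock additionally prescribes the nodes of some threads and requires some queue places to be empty. There are finitely many such patterns. By adding a final stage that empties the unconstrained places, we obtain for each pattern an instance of Petri net reachability, which is decidable [16]. ∎

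## C Proofs for Section 5

*Proof of Theorem 6.*

**(1)** We reduce from the halting problem for two-counter machines started with zero counters [17]. Counter values $\alpha,\beta$ are represented by a number $t=2^\alpha3^\beta5^\kappa$. Each transition $q\to q'$ multiplies $t$ by a fraction $s/r$. If $\lambda\in\{2,3\}$ is the prime of the counter involved, we take:

| Transition | $(r,s)$ | Side condition |
|---|---|---|
| increment | $(1,\lambda)$ | none |
| decrement | $(\lambda,5)$ | none |
| successful zero test | $(1,5)$ | $\lambda\nmid t$ |

A transition is applicable exactly when $r\mid t$ and its side condition holds. In every case $s>r$.

The thread has a variable $x_q$ for each machine state, and a channel to itself for each transition. It performs iterations $t=1,2,\dots$, keeping in its control the residue of $t$ modulo 30 and whether $t=1$. Iteration $t$ proceeds as follows.

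1. Set every $x_q$ to 0. If $t=1$, set the variable of the initial state to 1.
2. For each transition $q\to q'$ with $s\mid t$, receive a value from its channel and add it to $x_{q'}$.
3. Assert that the variable of the halting state is 0.
4. For each transition $q\to q'$ with $r\mid t$, send $x_q$ on its channel if the side condition holds, and send 0 otherwise.

The $j$-th message on a channel is sent in iteration $jr$ and received in the later iteration $js$. The thread therefore never waits on an empty queue.

All values are nonnegative. By induction on $t$, we have $x_q>0$ at step 3 of iteration $t$ exactly when some computation reaches $q$ with multipliers whose product is $t$. So the assertion can fail exactly when the machine halts.

**(2)** Take an instance of Post's correspondence problem over $\{0,1\}$. The first thread chooses a nonempty sequence of pairs. It sends the letters of the first components on $c$ and those of the second components on $d$. Finally, it sends 2 on both channels.

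For $e\in\{0,1,2\}$, let $L_e(y)=\prod_{e'\in\{0,1,2\}\setminus\{e\}}(y-e')$. The second thread sets $x:=1$. It then repeatedly chooses $e$, receives $y$ from $c$ and $y'$ from $d$, and performs

$$x:=x\cdot L_e(y)L_e(y').$$

After a round with $e=2$, it stops and asserts $x=0$. The value of $x$ stays nonzero exactly when $y=y'=e$ in every round. So the assertion can fail exactly when the instance has a solution.

**(3)** Use the same construction with $0,1,2$ as labels. The second thread receives the chosen label from both channels. After receiving 2, it fails by setting $x:=1$ and asserting $x=0$. Every message carries the integer 0 and is received into an unused variable, so the program is graded.

**(4)** Control-state reachability is undecidable for a finite automaton with one FIFO queue over a finite alphabet $\Lambda$ [5]. Let $c$ be a channel from the first thread to the second with labels $\Lambda$. Add an unlabelled channel $d$ in the same direction, and an unlabelled channel $d_\ell$ in the opposite direction for each $\ell\in\Lambda$.

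The second thread repeatedly receives a label $\ell$ from $c$, sends on $d_\ell$, and receives on $d$. The first thread simulates the automaton. It enqueues $\ell$ by sending $\ell$ on $c$. It dequeues $\ell$ by receiving on $d_\ell$ and then sending on $d$.

The channels $d_\ell$ together hold at most one message, which represents the head of the simulated queue. The first thread therefore reaches exactly the reachable states of the automaton. We let it fail at the target state. The program is graded as in (3). ∎

*Proof of Proposition 7.* By Lemma 8, every prophetic run is realized by an execution. Consider a half-duplex pair in such an execution, and order all its messages by sending time.

A thread can send on the pair only after it has received every earlier message in the opposite direction, since otherwise both queues would become nonempty. It can receive a message only after that message has been sent. Both threads therefore perform their operations on the pair in sending order.

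If a message is never received, no later message travels in the opposite direction, and no later message in the same direction is received. The unreceived messages thus form a final segment, all in one direction.

Hence the construction of Lemma 12 applies, with operations on both channels synchronized and either thread allowed to stop first. The alignment just proved concerns only the two sequences of operations on the pair. It is preserved by Lemma 11 and by the contraction of other edges, because prophetic runs of the new programs project to prophetic runs of the original. The rest of the proof of Theorem 5(1) is unchanged. ∎
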